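# A SHORT PROOF OF THE ITERATION BOUND FOR A KERNEL-BASED INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathi-Hafshejani and Fakharzadeh introduced a primal-dual interior-point algorithm for Semidefinite Optimization (SDO) whose kernel function depends on a parameter $p\ge1$. Given a strictly feasible starting point within a proximity threshold $1\le\tau=O(n)$, its large-update version with the default step size needs $O\big(p\,n^{\frac{p+1}{2p}}\log\frac n\varepsilon\big)$ iterations. For $p=\Theta(\log n)$ this is $O\big(\sqrt n\log n\log\frac n\varepsilon\big)$. We give a short, self-contained proof of this theorem, with explicit constants, for the same algorithm and step size. One scalar tangent-line inequality, averaged in a Schur basis, replaces both the matrix inequality derived from exponential convexity and the differentiation of matrix functions.

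**Keywords.** Kernel function; Semidefinite optimization; Large-update method; Schur triangularization.

**2010 Mathematics Subject Classification.** 90C51, 90C22, 15A42.

## 1. Introduction

In Semidefinite Optimization (SDO), a linear function of a positive semidefinite matrix is minimized under linear equality constraints. Interior-Point Methods (IPMs) solve such problems by following the central path while a parameter $\mu$ is driven to zero. A large-update method reduces $\mu$ by a fixed factor and then takes damped Newton steps to return to the path. With the logarithmic barrier, the classical bound on the total number of steps is $O(n\log\frac n\varepsilon)$.

Peng, Roos and Terlaky [1] lowered this bound to $O(\sqrt n\log n\log\frac n\varepsilon)$ by using self-regular kernel functions. Bai, El Ghami and Roos [2] simplified the analysis for linear optimization by introducing eligible kernel functions. Their scheme was carried over to SDO in [3] and to convex quadratic SDO in [4]. Following the same scheme, Fathi-Hafshejani and Fakharzadeh [5] studied the kernel function

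$$\psi(t)=\frac{t^2-1}{2}-\int_1^t g(x)\,dx,\qquad g(x)=\left(\frac{e-1}{e^x-1}\right)^p,\qquad p\ge1, \tag{1.1}$$

and obtained the large-update bound $O\big(p\,n^{\frac{p+1}{2p}}\log\frac n\varepsilon\big)$.

The main task in such an analysis is to show that one step reduces the proximity function $\Psi$ sufficiently. The simplest earlier argument known to us is that of [2, 3], which has three stages.

1. The primal and dual steps are separated by the inequality
$$\Psi\Big(\big[V_1^{1/2}V_2V_1^{1/2}\big]^{1/2}\Big)\le\tfrac12\big(\Psi(V_1)+\Psi(V_2)\big),\qquad V_1,V_2\succ0. \tag{1.2}$$
Its proof combines exponential convexity of $\psi$, product inequalities for singular values and a majorization argument.
2. The resulting trace function is differentiated twice, in directions that need not commute with the current iterate, and the second derivative is bounded.
3. This differential inequality is integrated, and the step size it permits is compared with the default one.

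In [5], these stages are Theorem 3.3, Lemma 5.1 and Lemmas 5.2–5.5. All six results are quoted there without proof.

In this paper, we prove the theorem of [5], under the same hypotheses, without these three stages. We write the new scaled primal and dual matrices as $W+H$ and $W-H$. Here $W$ comes from an ordinary gradient step on the eigenvalues of the scaled iterate, so scalar calculus estimates $\Psi(W)$. In a Schur basis $u_1,\dots,u_n$, the eigenvalues of $(W+H)(W-H)$ are exactly $\|Wu_i\|^2-\|Hu_i\|^2$. A tangent-line inequality then bounds the effect of $H$. These two observations, Lemmas 5.1 and 3.2, give the same decrease as the three stages above. Beyond elementary linear algebra and calculus, only the spectral theorem and Schur's triangularization theorem are used.

The individual tools are classical. Reading eigenvalues from a triangular form underlies Fan's comparison of a matrix with its Hermitian part [6]. Averaging a tangent-line inequality over two orthonormal bases is the usual proof of Klein's inequality; see [7]. Passing to the symmetric part of the scaled primal-dual product is familiar from the analysis of logarithmic-barrier methods [8]. Lemma 3.1(iii), the growth estimate, the estimates of the default step size and the final count follow the standard arguments of [1, 2, 5], and we include their proofs. Our contribution is the direct proof of the one-step decrease, which we have not seen in the literature.

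Section 2 describes the algorithm. Section 3 treats the kernel function and proves the key inequality. Sections 4 and 5 estimate the effects of a $\mu$-update and of an inner iteration, respectively. Section 6 counts the iterations, and Section 7 contains concluding remarks.

We write $\mathbb S^n$ for the space of real symmetric $n\times n$ matrices, $E$ for the identity matrix and $\succeq$ for the Löwner order. On $\mathbb S^n$ we use the inner product $A\bullet B=\mathrm{Tr}(AB)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, so that $\|Hu\|\le\|H\|$ for every unit vector $u$. The eigenvalues of $V$ are denoted by $\lambda_i(V)$.

## 2. Preliminaries

We first recall Schur's theorem in its real form.

**Theorem 2.1** (Theorem 2.3.1 in [9]). *If all eigenvalues of $M\in\mathbb R^{n\times n}$ are real, then $U^TMU$ is upper triangular for some orthogonal matrix $U$. In particular, if $u_1,\dots,u_n$ are the columns of $U$, then the numbers $u_i^TMu_i$ are the eigenvalues of $M$, counted with multiplicity.*

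Let $C,A_1,\dots,A_m\in\mathbb S^n$, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. The primal and dual problems are

$$\begin{aligned}
(P)\quad&\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\\
(D)\quad&\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.
\end{aligned}$$

A feasible triple $(X,y,S)$ is *strictly feasible* if $X,S\succ0$. For such a triple and $\mu>0$, the Nesterov–Todd scaling is given by

$$D=\Big[X^{1/2}\big(X^{1/2}SX^{1/2}\big)^{-1/2}X^{1/2}\Big]^{1/2},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.$$

Since $V^2=D^{-1}XSD/\mu$, the eigenvalues of $V$ are the positive square roots of those of $XS/\mu$.

Let $\psi$ be given by (1.1). The matrix $\psi'(V)$ is obtained from a spectral decomposition of $V$ by applying $\psi'$ to each eigenvalue. Put

$$\Psi(X,S,\mu)=\Psi(V)=\sum_{i=1}^n\psi(\lambda_i(V)),\qquad \delta=\tfrac12\|\psi'(V)\|.$$

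With $\bar A_i=DA_iD/\sqrt\mu$, the scaled directions $D_X,D_S\in\mathbb S^n$ and the vector $\Delta y$ are defined by

$$\bar A_i\bullet D_X=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\psi'(V). \tag{2.1}$$

This system splits $-\psi'(V)$ into a component $D_S$ in the span of the $\bar A_i$ and a component $D_X$ orthogonal to that span. It therefore has a unique solution, and

$$\|D_X-D_S\|=\|D_X+D_S\|=2\delta. \tag{2.2}$$

A step of size $\alpha$ leads to

$$X_+=\sqrt\mu\,D(V+\alpha D_X)D,\qquad y_+=y+\alpha\Delta y,\qquad S_+=\sqrt\mu\,D^{-1}(V+\alpha D_S)D^{-1}. \tag{2.3}$$

By (2.1), this triple satisfies the equality constraints of $(P)$ and $(D)$.

On $(0,1]$, the function $\psi'(t)=t-g(t)$ increases from $-\infty$ to $0$. Hence we may define the *default step size* by

$$\tilde\alpha=\frac1{\psi''(r)},\qquad\text{where } r\in(0,1] \text{ solves } \psi'(r)=-4\delta. \tag{2.4}$$

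This is the step size (5.8) of [5], where $r$ is written $\rho(2\delta)$.

**Algorithm 1** (the algorithm of [5] with its default step size)

> **Input:** $p\ge1$, $\tau\ge1$, $\theta\in(0,1)$, $\varepsilon>0$, and a strictly feasible $(X,y,S)$ with $\Psi(X,S,1)\le\tau$.
>
> Set $\mu:=1$. While $n\mu>\varepsilon$, perform the following *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi(X,S,\mu)>\tau$, perform an *inner iteration*: solve (2.1) and replace $(X,y,S)$ by the triple (2.3) with $\alpha=\tilde\alpha$.

## 3. The kernel function and its properties

The function $g$ is positive and decreasing, and $\psi(1)=\psi'(1)=0$. Differentiation gives

$$\psi''(t)=1+\frac{p\,g(t)}{1-e^{-t}}=1+p\,g(t)+\frac{p}{e-1}\,g(t)^{1+\frac1p}. \tag{3.1}$$

**Lemma 3.1.** *The function $\psi''$ is decreasing, and for all $t,w>0$:*

**i)** $\psi''(t)\ge\max\{1,\,-\psi'(t)/t\}$;

**ii)** $\psi(t)\le\psi(w)+\dfrac{\psi'(t)}{2t}\,(t^2-w^2)$;

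**iii)** $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$.

*Proof.* By (3.1), $\psi''$ decreases because $g$ does. Since $0<1-e^{-t}\le t$, we have $\psi''(t)\ge1+g(t)/t$, which gives (i).

The derivative of $s\mapsto\psi(\sqrt s)$ at $s=t^2$ is $\frac{\psi'(t)}{2t}=\frac12-\frac{g(t)}{2t}$, which increases with $t$. This function of $s$ is therefore convex, and (ii) says that it lies above its tangent at $t^2$.

Finally, $\psi''\ge1$ yields

$$\psi(w)\ge\psi(t)+\psi'(t)(w-t)+\tfrac12(w-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

The cases $t=1$ and $w=1$ give the two inequalities in (iii). □

The next lemma is the only place where we have to estimate the effect of noncommuting matrices.

**Lemma 3.2.** *Let $r>0$, and let $W,H\in\mathbb S^n$ satisfy $W\succeq(r+\|H\|)E$. Then $W\pm H\succ0$, the eigenvalues of $(W+H)(W-H)$ are positive, and their positive square roots $t_1,\dots,t_n$ satisfy*

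$$\sum_{i=1}^n\psi(t_i)\le\Psi(W)+\tfrac12\psi''(r)\|H\|^2.$$

*Proof.* We have $W\pm H\succeq rE$. The product is thus similar to the positive definite matrix $(W+H)^{1/2}(W-H)(W+H)^{1/2}$, so its eigenvalues are positive. Theorem 2.1 gives an orthonormal basis $u_1,\dots,u_n$ with

$$t_i^2=(Wu_i+Hu_i)^T(Wu_i-Hu_i)=\|Wu_i\|^2-\|Hu_i\|^2. \tag{3.2}$$

In particular, $t_i^2\ge(r+\|H\|)^2-\|H\|^2\ge r^2$. Hence, by Lemma 3.1,

$$-\psi'(t_i)/t_i\le\psi''(t_i)\le\psi''(r). \tag{3.3}$$

Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $W$, with eigenvalues $w_1,\dots,w_n$, and put $c_{ij}=(u_i^Tq_j)^2$. Every row and every column of $(c_{ij})$ sums to $1$, and $\sum_jc_{ij}w_j^2=\|Wu_i\|^2$. Apply Lemma 3.1(ii) to $(t,w)=(t_i,w_j)$, multiply by $c_{ij}$ and sum over $j$. Using (3.2) and then (3.3), we get

$$\psi(t_i)\le\sum_jc_{ij}\psi(w_j)-\frac{\psi'(t_i)}{2t_i}\|Hu_i\|^2\le\sum_jc_{ij}\psi(w_j)+\tfrac12\psi''(r)\|Hu_i\|^2.$$

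Now sum over $i$ and use $\sum_i\|Hu_i\|^2=\|H\|^2$. □

## 4. The growth of the proximity function

An update of $\mu$ replaces $V$ by $V/\sqrt{1-\theta}$. The following lemma bounds the resulting value of $\Psi$.

**Lemma 4.1.** *If $V\succ0$, $\Psi(V)\le\tau$ and $0<\theta<1$, then*

$$\|V\|^2\le2n+4\tau\qquad\text{and}\qquad\Psi\left(\frac V{\sqrt{1-\theta}}\right)\le\frac{(1+\theta)\tau+\theta n}{1-\theta}.$$

*Proof.* Let $v$ be an eigenvalue of $V$. By Lemma 3.1(iii), $v^2\le2+2(v-1)^2\le2+4\psi(v)$, and summing gives the first bound. Lemma 3.1(ii), together with $\psi'(t)/t\le1$, gives

$$\psi\left(\frac v{\sqrt{1-\theta}}\right)\le\psi(v)+\frac{\theta v^2}{2(1-\theta)}.$$

The sum of the right-hand sides is at most $\tau+\frac{\theta(n+2\tau)}{1-\theta}$, which is the second bound. □

## 5. An estimation of the decrease for the default step size

We now consider one inner iteration from a strictly feasible triple. The scaled matrix of $(X_+,S_+)$, for the same $\mu$, is denoted by $V_+$.

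**Lemma 5.1.** *If $\delta>0$ and $0<\alpha\le\tilde\alpha$, then the triple (2.3) is strictly feasible and*

$$\Psi(V_+)\le\Psi(V)-\alpha\delta^2.$$

*Proof.* Take $r$ from (2.4) and put $K=\psi''(r)$. Then $\alpha K\le1$, and $\psi''\le K$ on $[r,\infty)$. Define

$$W=V-\frac\alpha2\psi'(V),\qquad H=\frac\alpha2(D_X-D_S).$$

By (2.1) and (2.2),

$$V+\alpha D_X=W+H,\qquad V+\alpha D_S=W-H,\qquad\|H\|=\alpha\delta.$$

With $v_j=\lambda_j(V)$, the eigenvalues of $W$ are $w_j=v_j-\frac\alpha2\psi'(v_j)$. Since $|\psi'(v_j)|\le2\delta$ and $\psi'(r)=-4\delta$, we have $v_j>r$ and

$$2\delta\le\psi'(v_j)-\psi'(r)\le K(v_j-r).$$

Thus $v_j\ge r+2\alpha\delta$, and so $w_j\ge v_j-\alpha\delta\ge r+\|H\|$.

Lemma 3.2 therefore applies to $W$ and $H$. In view of (2.3), it shows that $X_+,S_+\succ0$. Since $X_+S_+/\mu=D(W+H)(W-H)D^{-1}$, it also gives

$$\Psi(V_+)\le\Psi(W)+\tfrac12K\alpha^2\delta^2.$$

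Both $v_j$ and $w_j$ lie in $[r,\infty)$, so Taylor's formula in one variable yields

$$\Psi(W)\le\sum_{j=1}^n\left(\psi(v_j)-\frac\alpha2\psi'(v_j)^2+\frac{K\alpha^2}8\psi'(v_j)^2\right)=\Psi(V)-2\alpha\delta^2+\tfrac12K\alpha^2\delta^2.$$

Combining the last two inequalities with $\alpha K\le1$ proves the lemma. □

**Lemma 5.2.** *If $\Psi(V)\ge1$ and $\alpha=\tilde\alpha$, then*

$$\Psi(V_+)\le\Psi(V)-\frac1{30p}\,\Psi(V)^{\frac{p-1}{2p}}.$$

*Proof.* Put $s=\sqrt2\,\delta$. Lemma 3.1(iii) gives $s^2\ge\Psi(V)\ge1$. By (2.4), $g(r)=r+4\delta\le1+2\sqrt2\,s\le4s$. Hence (3.1) implies

$$\psi''(r)\le1+4ps+\frac{16p}{e-1}\,s^{1+\frac1p}\le15p\,s^{1+\frac1p}.$$

By Lemma 5.1, the decrease of $\Psi$ is at least

$$\tilde\alpha\delta^2=\frac{s^2}{2\psi''(r)}\ge\frac{s^{1-\frac1p}}{30p}\ge\frac{\Psi(V)^{\frac{p-1}{2p}}}{30p}.\qquad\square$$

## 6. Iteration complexity

It remains to count the inner and outer iterations.

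**Theorem 6.1.** *Let $p\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<n$. Start Algorithm 1 at a strictly feasible triple with $\Psi(X,S,1)\le\tau$. Then all iterates are strictly feasible. If $\Psi_0$ is the value of $\Psi$ just after an update of $\mu$, the number $L$ of inner iterations in that outer iteration satisfies*

$$L\le\frac{60p^2}{p+1}\,\Psi_0^{\frac{p+1}{2p}}. \tag{6.1}$$

*The total number of inner iterations is at most*

$$60p\left(\frac{(1+\theta)\tau+\theta n}{1-\theta}\right)^{\frac{p+1}{2p}}\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil. \tag{6.2}$$

*At termination, $n\mu\le\varepsilon$, $\Psi(V)\le\tau$ and $X\bullet S\le(2+4\tau/n)\,\varepsilon$.*

*Proof.* Strict feasibility follows by induction from Lemma 5.1, because $\delta>0$ whenever $\Psi(V)>\tau$.

Put $\gamma=\frac{p+1}{2p}\in(\frac12,1]$, and let $\Psi_j$ be the value of $\Psi$ after $j$ inner iterations of the given outer iteration. If another inner iteration is performed, then $\Psi_j>\tau\ge1$, and Lemma 5.2 gives $\Psi_{j+1}-\Psi_j\le-\Psi_j^{1-\gamma}/(30p)$. By the concavity of $x\mapsto x^\gamma$,

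$$\Psi_{j+1}^\gamma\le\Psi_j^\gamma+\gamma\Psi_j^{\gamma-1}(\Psi_{j+1}-\Psi_j)\le\Psi_j^\gamma-\frac\gamma{30p}.$$

As $\Psi$ is nonnegative, this can happen at most $30p\,\Psi_0^\gamma/\gamma$ times. This proves (6.1).

Every outer iteration begins and ends with $\Psi\le\tau$, so Lemma 4.1 bounds $\Psi_0$. After $k$ outer iterations, $n\mu=n(1-\theta)^k\le ne^{-k\theta}$. Hence there are at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ of them, and (6.2) follows. At termination, Lemma 4.1 gives $X\bullet S=\mu\|V\|^2\le\frac\varepsilon n(2n+4\tau)$. □

In the asymptotic bounds below, as usual, $\log\frac n\varepsilon$ is understood to be bounded away from zero, so that the ceiling in (6.2) can be dropped.

**Corollary 6.2** (the main result of [5]). *Under the assumptions of Theorem 6.1, let $\theta\in(0,1)$ be fixed and let $\tau=O(n)$. Then Algorithm 1 needs*

$$O\left(p\,n^{\frac{p+1}{2p}}\log\frac n\varepsilon\right)$$

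*iterations, with a constant independent of $p\ge1$. For $p=\Theta(\log n)$, for example $p=1+\log n$, the bound is $O\big(\sqrt n\log n\log\frac n\varepsilon\big)$.*

*Proof.* The base of the power in (6.2) is $O(n)$, and its exponent lies in $(\frac12,1]$. This gives the first bound. The second follows from $n^{\frac{p+1}{2p}}=\sqrt n\,\exp\big(\frac{\log n}{2p}\big)$. □

**Remark 6.3.** Theorem 6.2 of [5] states that $L\le1+\frac{2p^2}{\kappa(p-1)}\Psi_0^{\frac{p+1}{2p}}$ for an unspecified constant $\kappa>0$. Inequality (6.1) implies this with $\kappa=\frac1{30}$, and it remains finite at $p=1$. The proof of Theorem 6.1 also applies to any line search that returns a strictly feasible point whose value of $\Psi$ is no larger than that of the default step.

## 7. Concluding remarks

We have proved the iteration bound of [5], with explicit constants, without changing the kernel function, the search direction or the step size. The simplification comes from identity (3.2). It compares the new iterate with a matrix $W$ that commutes with $V$, and so removes the need for inequality (1.2) and for derivatives of matrix functions. All that remains of exponential convexity is the pointwise bound $-\psi'(t)/t\le\psi''(t)$, used once, in (3.3).

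Lemmas 3.2 and 5.1 use only the solvability of (2.4), the monotonicity of $\psi''$, and parts (i) and (ii) of Lemma 3.1. They therefore hold, with the same proofs, for any other kernel function with these properties.

## References

[1] J. Peng, C. Roos, T. Terlaky, Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms, Princeton University Press, Princeton, 2002.

[2] Y.Q. Bai, M. El Ghami, C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, SIAM J. Optim. 15 (2004), 101-128.

[3] M. El Ghami, Y.Q. Bai, C. Roos, Kernel-function based algorithms for semidefinite optimization, RAIRO Oper. Res. 43 (2009), 189-199.

[4] G.Q. Wang, D.T. Zhu, A unified kernel function approach to primal-dual interior-point algorithms for convex quadratic SDO, Numer. Algorithms 57 (2011), 537-558.

[5] S. Fathi-Hafshejani, A. Fakharzadeh J., An interior-point algorithm for semidefinite optimization based on a new parametric kernel function, J. Nonlinear Funct. Anal. 2018 (2018), Article ID 14.

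[6] K. Fan, On a theorem of Weyl concerning eigenvalues of linear transformations II, Proc. Natl. Acad. Sci. USA 36 (1950), 31-35.

[7] E.A. Carlen, Trace inequalities and quantum entropy: an introductory course, in: Entropy and the Quantum, Contemp. Math. 529, Amer. Math. Soc., Providence, 2010, 73-140.

[8] E. de Klerk, Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications, Kluwer Academic, Dordrecht, 2002.

[9] R.A. Horn, C.R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, Cambridge, 2013.
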